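# Which Past Policies May Peng's Q(λ) Average?

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng's Q(λ) makes no off-policy correction, so its convergence depends on how the behavior policy follows the greedy policy. Kozuno et al. (2021) proved convergence for certain exponential averages of past greedy policies. We determine all fixed averages that work. Let $w_j$ be the weight of the greedy policy with lag $j$, and let $D$ be the smallest lag in use. We prove that Peng's Q(λ) converges in every finite MDP and for every λ *if and only if $w$ is supported on the multiples of $D$ and is nonincreasing along them*. Thus a sliding window is safe and a fixed delay is safe, but their combination is not. Delaying a window or an exponential average by two iterations causes permanent oscillation in some MDP, for every $\lambda\in(0,1)$. We also show that the weights can be chosen freely exactly when $\gamma(1+\lambda)\le1$. The negative results rest on a convexity argument that builds an oscillating MDP whenever a certain Lyapunov functional does not exist.

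## 1 Introduction

Peng's Q(λ) (PQL; Peng & Williams, 1996) learns from multi-step returns without cutting traces. Kozuno et al. (2021) showed that it reaches a biased fixed point under a fixed behavior policy. They also showed that the bias disappears when the behavior policy $\mu_k$ follows the greedy policy $\pi_k$ by the rule $\mu_k=\alpha\pi_k+(1-\alpha)\mu_{k-1}$, with $\alpha\ge1-\lambda$.

This rule is one way among many to average past greedy policies. A finite memory suggests a sliding window, and communication between a learner and its actors adds a delay. Under every such rule, the behavior policy becomes greedy if the Q-function settles. One might therefore expect the choice of rule to affect only the speed of learning.

We show that it decides whether the algorithm converges, and we find the exact criterion. Our contributions are the following (cf. Table 1).

- A necessary and sufficient condition on the weights for convergence in all MDPs and for all λ (Theorems 4 and 5).
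- A proof that the same condition is necessary for *each single* $\lambda\in(0,1)$, when the delay is at least two and the mean lag is finite (Theorem 6).
- The exact set of pairs $(\gamma,\lambda)$ for which all weights work (Theorem 7).
- A general method for constructing limit cycles of PQL (Lemma 3), and an explicit five-state example (Proposition 1).

The main content is necessity, which requires a counterexample for every weight sequence outside the safe class.

**Table 1.** Consequences for common behavior policies, with $0<\alpha<1$ and $m\ge2$. For windows, read $\alpha=1/m$. The terms "safe" and "fails" are defined in Section 3. Kozuno et al. (2021) proved the first row for $\alpha\ge1-\lambda$.

| Behavior policy $\mu_k$ | Result |
|---|---|
| Exponential average $\alpha\pi_k+(1-\alpha)\mu_{k-1}$ | Safe for all $\lambda,\gamma$ |
| Window $(\pi_k+\dots+\pi_{k-m+1})/m$ | Safe for all $\lambda,\gamma$ |
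| Fixed delay $\pi_{k-L}$ | Safe for all $\lambda,\gamma$ |
| Either average, delayed by $1$ | Safe if $\lambda\le1/(1+\alpha)$; fails for $\lambda,\gamma$ near $1$ |
| Either average, delayed by $L\ge2$ | Fails for every $\lambda\in(0,1)$, with $\gamma$ near $1$ |

## 2 Notation and Definitions

**Markov Decision Processes.** An MDP has finite state and action spaces, a transition kernel $\mathcal P$, a reward function $r$, and a discount factor $\gamma\in(0,1)$. Its optimal value functions are $V^*$ and $Q^*$, and $\mathcal T$ is its Bellman optimality operator.

**Operators.** For a policy $\pi$, we write
$$(\pi Q)(x)=\sum_a\pi(a|x)Q(x,a),\qquad(\mathcal PV)(x,a)=\sum_y\mathcal P(y|x,a)V(y).$$
Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm. For $\lambda\in[0,1]$, put $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)<1$.

**Signals.** A *signal* is a real function on $\mathbb Z_N$, the integers modulo $N\ge2$. We write $\operatorname{osc}f=\max f-\min f$, and $\delta_i$ for the indicator of $\{i\}$.

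## 3 Peng's Q(λ) with Lagged Behavior Policies

**Lag Distributions.** A *lag distribution* is a probability vector $w=(w_j)_{j\ge1}$. We set $w_j=0$ for $j\le0$ and $D=\min\{j:w_j>0\}$.

**The Algorithm.** The function $Q_0$ and the policies $\pi_{-1},\pi_{-2},\dots$ are arbitrary. For $k\ge0$, the policy $\pi_k$ is greedy with respect to $Q_k$, and
$$\mu_k=\sum_{j\ge1}w_j\pi_{k+1-j},\qquad Q_{k+1}=(\mathcal I-\gamma\lambda\mathcal P\mu_k)^{-1}\big(r+\gamma(1-\lambda)\mathcal P\pi_kQ_k\big).$$
The second formula is the exact PQL operator (Harutyunyan et al., 2016; Kozuno et al., 2021, Lemma 1). As in the latter paper, policies are mixed state by state. A delay of $L$ iterations corresponds to $D=L+1$. We use the equivalent form
$$Q_k=r+\gamma\mathcal P\Big[\lambda\sum_{j\ge1}w_j\pi_{k-j}Q_k+(1-\lambda)\pi_{k-1}Q_{k-1}\Big].\tag{1}$$

**Safety and Failure.** PQL is *safe* at $(w,\lambda,\gamma)$ if $Q_k\to Q^*$ in every MDP with discount $\gamma$, for every initialization and every choice of greedy policies.

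PQL *fails* at $(w,\lambda,\gamma)$ if there is an MDP with discount $\gamma$ in which the following happens. Starting from $Q_0=0$, with $\pi_k$ uniform for all $k\le0$, the sequence $Q_k$ does not converge and $\pi_k$ is suboptimal infinitely often.

A *cycle* is a periodic solution $(Q_k,\pi_k)_{k\in\mathbb Z}$ of (1) in some MDP, such that $\pi_k$ is the unique greedy policy of $Q_k$ and is not constant in $k$.

## 4 Monotone and Non-monotone Lag Distributions

We call $w$ *monotone* if
$$w_{t+D}\le w_t\qquad\text{for all }t\ge1.\tag{2}$$
Since $w_1=\dots=w_{D-1}=0$, this says that $w$ vanishes off the multiples of $D$ and that $w_D\ge w_{2D}\ge\cdots$. The first three rows of Table 1 are monotone, and the last two are not. The following example shows what can happen without (2).

**Proposition 1.** *Let $w_2=w_3=1/2$, $\lambda=1$ and $\gamma>2/3$. There is a cycle in a deterministic MDP with five states.*

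*Proof.* The states are $\mathbb Z_5$. Action $a\in\{-1,0,1\}$ leads from $x$ to $x+a$ with reward $-|a|$, so it is optimal never to move. Let $\pi_k$ move to state $k$ from its two neighbors, and stay in place elsewhere.

Under $(\pi_{k-2}+\pi_{k-3})/2$, an agent at $k$ stays there forever. An agent elsewhere moves with probability $1/2$ at every step and never reaches $k$. Hence (1) gives
$$Q_k(x,a)=-|a|-\frac{\gamma}{2(1-\gamma)}\mathbf 1[x+a\ne k].$$
For $\gamma>2/3$, the unique greedy policy of this function is $\pi_k$. ∎

**Earlier Guarantees and Counterexamples.** The case $w_1=1$ is λ-policy iteration (Bertsekas & Ioffe, 1996; Scherrer, 2013). The closest result to ours is that of Kozuno et al. (2021), which treats $w_j=\alpha(1-\alpha)^{j-1}$ with $\alpha\ge1-\lambda$. Later analyses of PQL concern a fixed behavior policy, with variable trace parameters (Daley, 2026) or in offline learning (Kim & Oh, 2026).

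Tabular policy iteration is known to cycle under asynchronous updates (Williams & Baird, 1993; see Bertsekas & Yu, 2012, for a remedy) and under unequal update frequencies (Chen, 2026). In (1), all states are updated together with the same time-invariant weights, so neither mechanism is present. We know of no earlier classification of the weights for PQL.

## 5 Theoretical Analysis of Lagged Peng's Q(λ)

Two lemmas underlie all our negative results. The first reduces failure to the existence of a cycle.

**Lemma 2.** *Suppose there is a cycle at $(w,\lambda,\gamma_0)$.*

*(a) There is a cycle at $(w,\lambda',\gamma_0)$ for all $\lambda'\in[0,1]$ close enough to $\lambda$.*

*(b) If $\lambda<1$, then PQL fails at $(w,\lambda,\gamma)$ for every $\gamma\in(\gamma_0,1)$.*

*Proof.* See Appendix B. ∎

The second lemma removes the MDP from the problem. A *menu* is a tuple of signals $\mathbf f=(f^i)_{i\in\mathbb Z_N}$ with $f^k_k\le f^i_k$ for all $i,k$. It is *strict* if the inequality is strict whenever $i\ne k$. Its *output* is the signal
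$$\mathcal G(\mathbf f)_k=\lambda\sum_{j\ge1}w_jf^{k-j}_k+(1-\lambda)f^{k-1}_{k-1}.$$
A menu describes one state. The number $f^i_k$ is the cost of action $i$ at iteration $k$, and action $k$ is greedy at iteration $k$. The output is then minus the bracket in (1).

A *gauge of period $N$ and level $\bar\gamma\in(0,1]$* is a nonnegative, sublinear, shift-invariant functional $\phi$ on signals such that $\sup\{\phi(f):\operatorname{osc}f\le1\}=1$ and
$$\bar\gamma\,\phi(\mathcal G(\mathbf f))\le\max_i\phi(f^i)\qquad\text{for every menu }\mathbf f.\tag{3}$$
It is a measure of variation over time that no discounted backup can increase.

**Lemma 3.** *Fix $w$, $\lambda$ and $\bar\gamma$. If for some $N$ there is no gauge of period $N$ and level $\bar\gamma$, then there is a cycle at $(w,\lambda,\gamma_0)$ for some $\gamma_0<\bar\gamma$.*

*Proof.* See Appendix C. ∎

### 5.1 Convergence with Monotone Lags

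**Theorem 4.** *Let $\lambda\in[0,1]$ and $\gamma\in(0,1)$. PQL is safe at $(w,\lambda,\gamma)$ if either*

*(a) $w$ is monotone, or*

*(b) $w_2\ge w_3\ge\cdots$ and $\lambda(w_2-w_1)\le1-\lambda$.*

*Proof.* See Appendix D. ∎

The proof adapts the one-sided estimate with rate β used by Scherrer (2013) and Kozuno et al. (2021). In case (a), we apply it to $Q_{k+D}-Q_k$. This case includes exponential averages with $\alpha<1-\lambda$, whose convergence Kozuno et al. conjectured.

### 5.2 Oscillation with Non-monotone Lags

**Theorem 5.** *If $w$ is not monotone, there are $\lambda_0,\gamma_0<1$ such that PQL fails at $(w,\lambda,\gamma)$ for all $\lambda\in(\lambda_0,1)$ and $\gamma\in(\gamma_0,1)$. Consequently, PQL is safe for all $\lambda,\gamma\in(0,1)$ if and only if $w$ is monotone.*

*Proof.* See Appendix E. ∎

The theorem needs no assumption on the tail of $w$. It also shows that fresher policies need not be safer. A fixed delay of a thousand iterations is safe, whereas $\mu_k=(\pi_{k-1}+\pi_{k-2})/2$ is not.

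### 5.3 Oscillation with a Fixed λ

Since PQL with $\lambda=0$ is value iteration, one may hope that a small λ repairs a non-monotone lag distribution. In most cases, no positive λ does so for all discount factors.

**Theorem 6.** *Let $w$ be non-monotone with finite mean. Suppose that $D\ge3$, or that (2) is violated at some $t\ge2$. Then for every $\lambda\in(0,1)$ there is $\gamma_0<1$ such that PQL fails at $(w,\lambda,\gamma)$ for all $\gamma\in(\gamma_0,1)$.*

*Proof.* See Appendix F. ∎

Thus, for finite-mean lags with $D\ge3$, condition (2) is the exact criterion at each $\lambda\in(0,1)$ separately. Theorem 4(b) shows that this statement is false for $D=1$ and for $D=2$.

### 5.4 Convergence with Arbitrary Lags

**Theorem 7.** *Let $\lambda,\gamma\in(0,1)$. If $\gamma(1+\lambda)\le1$, PQL is safe at $(w,\lambda,\gamma)$ for every $w$. If $\gamma(1+\lambda)>1$, it fails for some $w$ that is uniform on a finite set.*

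*Proof.* See Appendix G. ∎

The condition reads $\lambda\le(1-\gamma)/\gamma$. It resembles the sufficient condition $\lambda<(1-\gamma)/(2\gamma)$ that Harutyunyan et al. (2016) obtained for control with their version of Q(λ).

## 6 Conclusion

We have determined which fixed averages of past greedy policies make PQL converge in every MDP. The criterion depends on the shape of the lag distribution, and its mean plays no role.

Several questions remain. For a fixed λ, our classification is incomplete in two cases: when the mean lag is infinite, and when $D\le2$ and (2) is violated only at $t=1$. The MDPs from Lemma 3 may be large, and we have not estimated $\gamma_0$ in Theorems 5 and 6. Finally, our results concern exact updates with state-wise mixtures. Replay of whole trajectories leads to a different operator, which we have not analyzed.

## References

- Barabanov, N. E. Lyapunov indicator of discrete inclusions I. *Automation and Remote Control*, 49, 1988.
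- Bertsekas, D. P. and Ioffe, S. Temporal differences-based policy iteration and applications in neuro-dynamic programming. Report LIDS-P-2349, MIT, 1996.
- Bertsekas, D. P. and Yu, H. Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research*, 37(1):66–94, 2012.
- Chen, Y. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.
- Daley, B. Gated Q-learning: Add off-policy bias to taste. arXiv:2607.28916, 2026.
- Harutyunyan, A., Bellemare, M. G., Stepleton, T., and Munos, R. Q(λ) with off-policy corrections. *ALT*, 2016.
- Kim, B. and Oh, M. Peng's Q(λ) for conservative value estimation in offline reinforcement learning. arXiv:2605.14779, 2026.
- Kozuno, T., Tang, Y., Rowland, M., Munos, R., Kapturowski, S., Dabney, W., Valko, M., and Abel, D. Revisiting Peng's Q(λ) for modern reinforcement learning. arXiv:2103.00107, 2021.
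- Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
- Peng, J. and Williams, R. J. Incremental multi-step Q-learning. *Machine Learning*, 22:283–290, 1996.
- Rota, G.-C. and Strang, G. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.
- Scherrer, B. Performance bounds for λ policy iteration and application to the game of Tetris. *JMLR*, 14:1181–1227, 2013.
- Wiewiora, E. Potential-based shaping and Q-value initialization are equivalent. *JAIR*, 19:205–208, 2003.
- Williams, R. J. and Baird, L. C. Analysis of some incremental variants of policy iteration. Report NU-CCS-93-11, Northeastern University, 1993.

## A Preliminaries

**Bounds on the Iterates.** From (1), and from $\pi Q^*\le V^*$ for every policy $\pi$, we get
$$\|Q_k\|\le\frac{\|r\|}{1-\gamma\lambda}+\beta\|Q_{k-1}\|,\qquad\max(Q_k-Q^*)\le\beta\max(Q_{k-1}-Q^*).$$
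So $(Q_k)$ is bounded and $\limsup_kQ_k\le Q^*$.

**Properties of Gauges.** The normalization gives $\phi\le\operatorname{osc}$. By sublinearity,
$$|\phi(f)-\phi(g)|\le\operatorname{osc}(f-g).\tag{4}$$
In particular, adding a constant does not change $\phi$.

**Two-signal Menus.** Put $\bar w_t=\sum_{j\equiv t\ (\mathrm{mod}\ N)}w_j$. Let $b\le c$ be signals that agree on a set $J$. Taking $f^i=c$ for $i\in J$ and $f^i=b$ otherwise gives a menu. Its output is
$$g_k=(1-\lambda)b_{k-1}+\lambda b_k+\lambda(c_k-b_k)\sum_{i\in J}\bar w_{k-i},\tag{5}$$
and every gauge satisfies $\bar\gamma\phi(g)\le\max\{\phi(b),\phi(c)\}$.

**Lemma 8.** *If $N>D$, every gauge satisfies $\phi(\delta_0)\ge\bar\gamma\lambda w_D$.*

*Proof.* For $u\in[0,1]^{\mathbb Z_N}$, the signals $f^i=u_{i+D}\delta_{i+D}$ are nonnegative and satisfy $f^k_k=0$. They form a menu with output $\lambda\bar w_Du$. Hence $\bar\gamma\lambda w_D\phi(u)\le\phi(\delta_0)$. Take the supremum over $u$. ∎

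## B A Proof of Lemma 2 (From Cycles to Failure)

Let $(\bar Q_k,\bar\pi_k)$ be the cycle.

**Part (a).** With the policies held fixed, (1) is a fixed-point equation on periodic sequences. Its right side is a $\gamma_0$-contraction that depends continuously on λ. The solution is therefore continuous in λ, and the finitely many strict greedy inequalities persist.

**Part (b).** First, some $\bar\pi_k$ is suboptimal. Otherwise the constant sequence $Q^*$ would solve the same fixed-point equation, and $\bar\pi_k$ would be constant. It remains to reach the cycle from the prescribed initialization.

*Step 1: adding chains.* Fix an integer $T$, and multiply all transition probabilities by $\gamma_0/\gamma$. From each pair $(x,a)$, send the remaining probability to the first state of a new chain $y_1\to\dots\to y_{T+1}$, where $y_{T+1}$ is absorbing. On the chains, rewards are zero and all actions have the same effect. With discount γ, every policy has its old value on the original states.

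Take $Q_0=0$ on the original states and on the absorbing states. On the other chain states, let $Q_0$ be independent of the action. Then $q^s_k=Q_k(y_s,\cdot)$ is independent of the action, $q^{T+1}\equiv0$, and
$$q^s_k=\gamma\big(\lambda q^{s+1}_k+(1-\lambda)q^{s+1}_{k-1}\big)\qquad(k\ge1,\ s\le T).$$
At $(x,a)$, the recursion is the original one with the extra term
$$z_k(x,a)=(\gamma-\gamma_0)\big(\lambda q^1_k+(1-\lambda)q^1_{k-1}\big).$$

Since $\lambda<1$, any sequence $(z_k)_{k\ge1}$ that vanishes for $k>n$ can be written as $\lambda q_k+(1-\lambda)q_{k-1}$ with $(q_k)_{k\ge0}$ vanishing for $k>n-1$. This follows by solving backwards in $k$. Apply this fact $T$ times along each chain. It shows that suitable initial values $q^s_0$ produce any prescribed $z_1,\dots,z_T$, with $z_k=0$ for $k>T$. Choose $z_1,\dots,z_T$ successively so that $Q_k=\bar Q_k$ on the original states for $1\le k\le T$.

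*Step 2: staying near the cycle.* Let $\epsilon_k=\|Q_k-\bar Q_k\|$ on the original states, so that $\epsilon_T=0$. If $k>T$ and $\pi_j=\bar\pi_j$ there for $1\le j<k$, then (1) gives
$$\epsilon_k\le\beta\epsilon_{k-1}+\frac{2\max_i\|\bar Q_i\|}{1-\gamma}\sum_{j\ge k}w_j.$$
For large $T$, this keeps $\epsilon_k$ below half the smallest greedy margin of the cycle. By induction, $\pi_k=\bar\pi_k$ on the original states for all $k\ge1$, and $\epsilon_k\to0$. Hence $Q_k$ does not converge, and $\pi_k$ is suboptimal infinitely often.

*Step 3: zero initialization.* We have $Q_0(x,a)=\Phi(x)$ for some function Φ. Replace $r$ by $r+\gamma\mathcal P\Phi-\Phi$, as in potential-based shaping (Ng et al., 1999; Wiewiora, 2003). Then $Q_k-\Phi$ solves (1) with the same greedy policies, and it starts from zero. All policy values shift by $-\Phi$, so suboptimal policies remain suboptimal. ∎

## C A Proof of Lemma 3 (A Gauge or a Cycle)

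Step 1 borrows the idea of an invariant convex body from the theory of the joint spectral radius (Rota & Strang, 1960; Barabanov, 1988).

**Step 1: a candidate gauge.** Let $B=\{f:\operatorname{osc}f\le1\}$. For $0<\gamma<\bar\gamma$, let $U_\gamma$ consist of all signals obtainable from $B$ by finitely many operations of two kinds:

- taking a convex combination of signals already obtained;
- taking $\gamma\mathcal G(\mathbf f)$ for a strict menu $\mathbf f$ of signals already obtained.

Each $U_\gamma$ is convex and shift-invariant. Since $0\in B$, these sets increase with γ. Let $U$ be their union, and put $\phi(f)=\inf\{t>0:f\in tU\}$. This functional is sublinear and shift-invariant, with $0\le\phi\le\operatorname{osc}$.

Let $\mathbf f$ be a strict menu and let $t>\max_i\phi(f^i)$. The entries of $\mathbf f/t$ lie in $U_\gamma$ for all γ close to $\bar\gamma$, so $\gamma\phi(\mathcal G(\mathbf f))\le t$. This proves (3) for strict menus. Every menu is the limit of the strict menus $(f^i-\eta\delta_i)_i$ as $\eta\downarrow0$, so (3) holds in general.

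If $\phi$ were not identically zero, a positive multiple of it would be a gauge. Therefore $\phi\equiv0$, and $U$ contains every signal.

**Step 2: finitely many menus that generate their own entries.** The finitely many signals $2\cdot\mathbf 1_E$, with $E\subseteq\mathbb Z_N$, lie in a single $U_{\gamma_0}$. Fix a derivation of each, and let $X$ be the finite, nonempty set of strict menus used. Put
$$C=\mathbb R\mathbf 1+\operatorname{conv}\{\gamma_0\mathcal G(y):y\in X\}.$$
Every signal in these derivations lies in $\operatorname{conv}(B\cup C)$. That set is invariant under adding constants and contains each $2\cdot\mathbf 1_E$, so it contains $2B$.

We claim that $B\subseteq C$. Otherwise, since $C$ is closed and convex, some linear functional $\ell$ satisfies $\sup_C\ell<\sup_B\ell=:h$. This functional is nonzero and vanishes on constants, so $0<h<\infty$. But then $\ell\le h$ on $\operatorname{conv}(B\cup C)\supseteq2B$, which gives $2h\le h$. This proves the claim. It follows that every entry of every menu in $X$ lies in $C$.

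**Step 3: the MDP.** Take $X$ as the state space and $\mathbb Z_N$ as the action space. For $x=(f^a)_a\in X$, Step 2 provides numbers $r(x,a)$ and distributions $\mathcal P(\cdot|x,a)$ such that
$$f^a=-r(x,a)\mathbf 1+\gamma_0\sum_{y\in X}\mathcal P(y|x,a)\,\mathcal G(y).$$
Set $Q_k(x,a)=-f^a_k$. By strictness, the unique greedy action at every state is $k\bmod N$. The last display is then exactly (1) with discount $\gamma_0$, so we have a cycle. ∎

## D A Proof of Theorem 4 (Convergence with Monotone Lags)

Put $d=D$ in case (a) and $d=1$ in case (b). In both cases $w$ is supported on the multiples of $d$, and $\sum_{t\ge1}(w_t-w_{t+d})=w_d$. Hence
$$\mu_{k+d-1}-\mu_{k-1}=\sum_{t\ge1}(w_t-w_{t+d})(\pi_k-\pi_{k-t}).$$
Let $\Delta_k=Q_{k+d}-Q_k$. For $k\ge1$, subtracting two instances of (1) gives
$$\Delta_k=\gamma\mathcal P\big[\lambda\mu_{k+d-1}\Delta_k+(1-\lambda)\pi_{k-1}\Delta_{k-1}+R_k\big],$$
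where
$$R_k=\lambda\sum_{t\ge1}(w_t-w_{t+d})(\pi_k-\pi_{k-t})Q_k+(1-\lambda)(\pi_{k+d-1}-\pi_{k-1})Q_{k+d-1}.$$
In case (a), every term of $R_k$ is nonnegative by greediness. In case (b), the last term merges with the term $t=1$, whose coefficient becomes $\lambda(w_1-w_2)+1-\lambda\ge0$. So $R_k\ge0$ in both cases, and
$$\min\Delta_k\ge\beta\min\Delta_{k-1}\ge\dots\ge\beta^k\min\Delta_0.$$

Along each residue class $i$ modulo $d$, the bounded sequence $Q_k$ thus has summable decreases. It therefore has a limit $\bar Q_i$.

If $w_j>0$, then $d$ divides $j$. So $Q_k-Q_{k-j}\to0$, and hence $(\pi_k-\pi_{k-j})Q_k\to0$. Dominated convergence in (1) now gives
$$\bar Q_i=\lambda\mathcal T\bar Q_i+(1-\lambda)\mathcal T\bar Q_{i-1}.$$
Thus $\max_i\|\bar Q_i-Q^*\|\le\gamma\max_i\|\bar Q_i-Q^*\|$, and every limit equals $Q^*$. ∎

## E A Proof of Theorem 5 (Necessity of Monotonicity)

Take $\lambda=1$, and suppose that a gauge of level $1$ exists for every prime period $N>D$. We show that $w$ is monotone. Lemmas 3 and 2 then give the first claim, and Theorem 4 gives the equivalence.

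**Step 1: differentiating the gauge.** The convex function $\phi$ is differentiable almost everywhere, and $\{\phi>0\}$ is open and nonempty. Choose $f$ in this set at which $\phi$ has a gradient $\ell$. Homogeneity and (4) give
$$\langle\ell,f\rangle=\phi(f)>0,\qquad\langle\ell,\mathbf 1\rangle=0.$$
So there are $u,v\in\mathbb Z_N$ with $\ell_u>0>\ell_v$. The signal $h=\delta_u/\ell_u+\delta_v/|\ell_v|$ is nonnegative and satisfies $\langle\ell,h\rangle=0$.

For $i\notin\{u,v\}$ and $\epsilon>0$, apply (5) with $b=f$, $c=f+\epsilon h$ and $J=\{i\}$. The output is
$$g=f+\epsilon\big(\bar w_{u-i}\,\delta_u/\ell_u+\bar w_{v-i}\,\delta_v/|\ell_v|\big).$$
We have $\phi(g)=\phi(f)+\epsilon(\bar w_{u-i}-\bar w_{v-i})+o(\epsilon)$, whereas $\max\{\phi(b),\phi(c)\}=\phi(f)+o(\epsilon)$. Hence $\bar w_{u-i}\le\bar w_{v-i}$.

Let $d_N\in\{1,\dots,N-1\}$ represent $u-v$. We have shown that
$$\bar w_{t+d_N}\le\bar w_t\qquad\text{whenever }t\not\equiv0,-d_N\pmod N.\tag{6}$$

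**Step 2: letting the period grow.** By (6), $\bar w_{d_N}\ge\bar w_{2d_N}\ge\dots\ge\bar w_{(N-1)d_N}$. Since $N$ is prime, this chain includes every nonzero residue. In particular,
$$w_D\le\bar w_{d_N}\le\sum_{j\ge d_N}w_j.$$
The numbers $d_N$ are therefore bounded, and some value $d$ occurs for infinitely many $N$.

For each fixed integer $t$, we have $\bar w_t\to w_t$ as $N\to\infty$. So $w_{t+d}\le w_t$ for all integers $t\ne0,-d$. Starting from negative $t$, this shows that $w$ vanishes off the multiples of $d$. It also gives $w_d\ge w_{2d}\ge\cdots$. Hence $d=D$ and $w$ is monotone. ∎

## F A Proof of Theorem 6 (Oscillation with a Fixed λ)

Fix $\lambda\in(0,1)$. By Lemmas 3 and 2, it suffices to derive a contradiction from the existence of gauges $\phi_N$ of level $1$ for all $N$. We construct a sharp step with a tiny gauge, and then extract an isolated pulse from it.

**Step 1: a gauge on the integers.** For $f:\mathbb Z\to\mathbb R$ with a common finite limit at $\pm\infty$, define
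$$\phi(f)=\limsup_{N\to\infty,\ N\text{ odd}}\phi_N\big(f|_{\{|k|<N/2\}}\big).$$
This functional is nonnegative and sublinear, and it satisfies (4). By Lemma 8, $\phi(\delta_0)>0$.

It is also shift-invariant. Moreover, for finite $J$ it satisfies $\phi(g)\le\max\{\phi(b),\phi(c)\}$, where $g$ is given by (5) with $w$ in place of $\bar w$. To see both facts, note that wrapping around changes one entry by $o(1)$, and that for each fixed $i$ we have $\bar w_{k-i}-w_{k-i}\to0$ uniformly over $|k|<N/2$. By (4), these errors vanish in the limit. Below, (5) refers to this version on $\mathbb Z$.

**Step 2: a slow rise followed by a sharp drop.** We claim that for every $\eta>0$ there is $s^\eta\ge0$ such that
$$s^\eta_0=1,\quad s^\eta_k=0\ \ (k\ge1),\quad0\le s^\eta_k-s^\eta_{k-1}\le\eta\ \ (k\le0),\quad\phi(s^\eta)\le\eta.\tag{7}$$

Let $C=\sum_jjw_j/w_D$, and take an integer $M\ge C$. Note that $M\ge D$. Put
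$$\tau=\sum_{j>M}w_j,\qquad J=\{1-M,\dots,1-D\},\qquad\nu_k=\sum_{i\in J}w_{k-i}.$$
Then $\nu_k=0$ for $k\le-M$, and $\nu_1=1-\tau$. For $k\ge2$, we have $\nu_k\le\min\{1-w_D,\sum_{j\ge k}w_j\}$. So the numbers
$$\rho_k=\sum_{j>k}\frac{\nu_j}{1-\nu_j}\qquad(k\ge1)$$
are at most $C$ and decrease to zero.

For $A\ge M$, let $S(A)$ be the set of functions $b$ that tend to zero at $\pm\infty$ and satisfy
$$0\le b_k-b_{k-1}\le1\ \ (k\le0),\qquad b_k=A+k\ \ (-M\le k\le0),\qquad b_k=\rho_k\ \ (k\ge1).$$
The set $S(M)$ contains a function with oscillation $M$, and hence with $\phi\le M$.

Given $b\in S(A)$, put $c_k=b_{k-1}+1$. Then $\phi(c)=\phi(b)$ and $c\ge b$, with equality on $\{1-M,\dots,0\}\supseteq J$. The output (5) is
$$g_k=b_{k-1}+\lambda\big[(1-\nu_k)(b_k-b_{k-1})+\nu_k\big],$$
which equals
$$g_k=\begin{cases}(1-\lambda)b_{k-1}+\lambda b_k,&k\le0,\\ A+\lambda-\lambda\tau(A+1-\rho_1),&k=1,\\ \rho_{k-1},&k\ge2.\end{cases}$$
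Raise $g_1$ to $A+\lambda$, and shift the function left by one. The result $b'$ lies in $S(A+\lambda)$, and (4) gives $\phi(b')\le\phi(b)+\lambda\tau(A+1)$.

Fix $K\ge2$, and repeat this operation from $S(M)$ until $KM\le A\le KM+1$. We obtain $b\in S(A)$ with $\phi(b)\le M+\tau A(A+1)$. The function $s=b\,\mathbf 1_{\{k\le0\}}/A$ has increments in $[0,1/K]$ for $k\le0$, and
$$\phi(s)\le\frac{M+C}{A}+\tau(A+1)\le\frac2K+(KM+2)\tau.$$
Because $w$ has finite mean, $M\tau\to0$ as $M\to\infty$. Choosing first $K$ and then $M$ large proves (7).

**Step 3: free sequences.** Let $u=(u_k)_{k\ge1}$ be nonnegative and finitely supported, and set $u_0=1$. Let $[u]_\eta$ equal $s^\eta$ for $k\le0$ and $u$ for $k\ge1$. Call $u$ *free* if $\phi([u]_\eta)\to0$ as $\eta\to0$. Three rules hold.

*(F1) If $u$ is free, so is $(1,u_1,u_2,\dots)$. Every nonincreasing, finitely supported sequence in $[0,1]$ is free.*

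The first claim follows from shift invariance, (4) and (7). The zero sequence is free, so $(1,\dots,1,0,0,\dots)$ is free. Convex combinations give the second claim.

*(F2) If $u\le u'$ are free and $u_i=u'_i$ for some $i\ge0$, then the following sequence is free:*
$$\Gamma_i(u,u')_k=(1-\lambda)u_{k-1}+\lambda u_k+\lambda w_{k-i}(u'_k-u_k)\qquad(k\ge1).$$

Indeed, apply (5) to $[u]_\eta$ and $[u']_\eta$ with $J=\{i\}$. The output differs from $[\Gamma_i(u,u')]_\eta$ by at most η in each entry.

*(F3) If $u$ is free and $i\ge1$, then $\phi\big(\sum_{k>i}\lambda w_{k-i}u_k\delta_k\big)\le u_i$.*

Indeed, apply (5) with $b=0$, $c=[u]_\eta-u_i\delta_i$ and $J=\{i\}$, and let $\eta\to0$.

**Step 4: a violation at $t\ge2$.** Suppose that $w_T>w_t$, where $T=t+D$ and $t\ge2$. Start from the indicator of $\{1,\dots,T\}$, and apply $u\mapsto\Gamma_0(0,u)$ a total of $n$ times. The result is free. It equals $(\lambda w_k)^n$ for $2\le k\le T$ and vanishes beyond $T$. Rule (F3) with $i=t$ gives
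$$\lambda w_D(\lambda w_T)^n\phi(\delta_0)\le(\lambda w_t)^n.$$
Letting $n\to\infty$ yields $\phi(\delta_0)=0$, a contradiction.

**Step 5: a violation at $t=1$ with $D\ge3$.** Now $\theta=\lambda^2w_Dw_{D+1}$ is positive. We construct three free sequences.

1. Apply $\Gamma_0(0,\cdot)$ to the indicator of $\{1,\dots,D\}$. This gives $(1-\lambda)\delta_1+\lambda w_D\delta_D$.
2. Prepend a $1$ by (F1), and apply $\Gamma_0(0,\cdot)$ again. Since $w_1=w_2=0$, this gives $u=(1-\lambda)\delta_1+\theta\delta_{D+1}$.
3. Let $u'=\delta_1+\theta(\delta_2+\dots+\delta_{2D+1})$, which is free by (F1). We have $u'\ge u$, with equality at $D+1$. Put $v=\Gamma_{D+1}(u,u')$.

Since $D\ge3$, we have $v_D=v_{2D}=0$. Also $v_{2D+1}=\lambda w_D\theta$, and $v_k=0$ for $k>2D+1$. Rule (F3), applied to $v$ with $i=D$, gives $\theta^2\phi(\delta_0)\le0$. This is again a contradiction. ∎

## G A Proof of Theorem 7 (Convergence with Arbitrary Lags)

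### G.1 Safety when $\gamma(1+\lambda)\le1$

By Appendix A, it suffices to rule out $E:=\limsup_k\max(Q^*-Q_k)>0$. Shift time along a subsequence that attains this limit superior, and pass to a diagonal limit. Greediness is a closed condition, and dominated convergence applies to (1). We obtain a solution $(Q_k,\pi_k)_{k\in\mathbb Z}$ for which $e_k=Q^*-Q_k$ satisfies $0\le e_k\le E$ and $\max e_0=E$.

Let $A(x,a)=V^*(x)-Q^*(x,a)\ge0$ and $v_k(x)=\min_a(A+e_k)(x,a)\in[0,E]$. Every action used by $\pi_k$ at $x$ attains this minimum, so it has $A(x,a)\le E$. Equation (1) becomes $e_k=\gamma\mathcal Pu_k$, where
$$u_k=\lambda\sum_jw_j\pi_{k-j}(A+e_k)+(1-\lambda)v_{k-1}.$$
In particular, $\lambda v_k\le u_k\le(1+\lambda)E$.

Call $x$ *tight* if $u_0(x)=(1+\lambda)E$. If $e_0(x,a)=E$, then $\gamma(1+\lambda)\le1$ forces every successor of $(x,a)$ to be tight. So a tight state exists.

Let $x$ be any tight state, and let $a$ be an action used by $\pi_{-D}$ at $x$. Tightness gives $A(x,a)=e_0(x,a)=E$. Greediness at time $-D$ then gives $e_{-D}(x,a)=0$ and $v_{-D}(x)=E$. Thus $u_{-D}\ge\lambda E>0$ at every tight state.

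Now take a successor $y$ of this pair $(x,a)$. It is tight because $e_0(x,a)=E$. It has $u_{-D}(y)=0$ because $e_{-D}(x,a)=0$. This is a contradiction. ∎

### G.2 Failure when $\gamma(1+\lambda)>1$

**Definition and Notation.** Choose $m\ge2$ so that $\kappa=1+\lambda-2\lambda/m$ satisfies $\gamma\kappa>1$. Then choose $n\ge1$ with
$$\gamma\lambda(1-1/m)(\gamma\kappa)^n>1.\tag{8}$$
Let $R=n+3$ and $N=R^{m+1}$, and let $w$ be uniform on $\Lambda=\{R,R^2,\dots,R^m\}$. By Lemmas 3 and 2, it suffices to rule out a gauge $\phi$ of period $N$ and level γ.

For $0\le p\le n+1$, define two subsets of $\mathbb Z_N$. Repeated terms and empty sums are allowed.

- $Z_p$ consists of the points $-\sigma$, where σ is a sum of at most $p$ terms from $\Lambda\cup\{1\}$.
- $H_p$ consists of the points $l-\sigma$, where $l\in\Lambda$ and σ is a sum of at most $p$ terms from $(\Lambda\cup\{1\})\setminus\{l\}$.

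These sets are disjoint. Indeed, in a congruence $l+\sigma'\equiv\sigma$, neither side has a carry in base $R$, and both sides lie in $[0,N)$. The digit belonging to $l$ would be positive on the left and zero on the right.

Let $\mathcal C_p$ be the nonempty set of signals $b\ge0$ with $b=0$ on $Z_p$ and $b\ge1$ on $H_p$. Put $a_p=\inf_{\mathcal C_p}\phi$. Note that $0\in Z_p$ and $\Lambda\subseteq H_p$.

**Step 1: amplification.** Let $b\in\mathcal C_p$ with $1\le p\le n$. Put $f^i=b$ if $b_i<1$, and $f^i_k=1+b_{k-i}$ otherwise. This is a menu with $f^k_k=\min\{b_k,1\}$, and $\phi(f^i)=\phi(b)$ for all $i$. Its output is nonnegative.

For $k\in Z_{p-1}$, the points $k$, $k-1$ and $k-l$ with $l\in\Lambda$ all lie in $Z_p$. So the output at $k$ is zero.

For $k=l-\sigma\in H_{p-1}$, the points $k-1$ and $k-l'$ with $l'\in\Lambda\setminus\{l\}$ lie in $H_p$. So $f^{k-1}_{k-1}=1$ and $f^{k-l'}_k=1+b_{l'}\ge2$. The output at $k$ is at least $1-\lambda+2\lambda(1-1/m)=\kappa$.

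The output therefore lies in $\kappa\,\mathcal C_{p-1}$, and (3) gives $\gamma\kappa\,a_{p-1}\le a_p$.

**Step 2: closing the loop.** Let $b\in\mathcal C_0$. Put $f^i_k=b_{k-i}$ for $i\in H_{n+1}$, and $f^i=0$ otherwise. This is a menu with $f^k_k=0$. Its output is nonnegative, and it vanishes on $Z_n$ because $Z_{n+1}\cap H_{n+1}=\emptyset$. On $H_n$ it is at least $\lambda(1-1/m)$. Hence $\gamma\lambda(1-1/m)\,a_n\le a_0$. Together with Step 1 and (8), this forces $a_0=0$.

**Step 3: extracting a pulse.** For $b\in\mathcal C_0$, apply (5) to the pair $0\le b$ with $J=\{0\}$. The output is $b'=(\lambda/m)\,b\,\mathbf 1_\Lambda$.

Let $i=R-R^2$. Comparing base-$R$ digits shows that $i\notin\Lambda$ and $\Lambda\cap(i+\Lambda)=\{R\}$ in $\mathbb Z_N$. So applying (5) to the pair $0\le b'$ with $J=\{i\}$ gives the output $(\lambda/m)^2b_R\delta_R$. Since $b_R\ge1$,
$$(\gamma\lambda/m)^2\phi(\delta_0)\le\phi(b).$$
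Taking the infimum over $b\in\mathcal C_0$ gives $\phi(\delta_0)=0$, which contradicts Lemma 8. ∎
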